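\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Id}{\mathrm{Id}}
\allowdisplaybreaks

\title{Root-$n$ tests of the causal null when the nuisance\\ functions are smooth in different directions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nonparametric tests that a causal dose-response curve is flat are usually justified by estimating the outcome regression and the standardized propensity at rates whose product is $o(n^{-1/2})$. In this article, we ask whether smoothness of one of these functions in the exposure can be combined with smoothness of the other in the covariates. We show that the answer is governed by an index $s$ of the four H\"older exponents. For $s>1/2$, provided that the propensity has some smoothness, we construct a test whose asymptotic size is uniformly correct, which detects all alternatives at the rate $n^{-1/2}$, and whose local power equals that of the doubly-robust test with known nuisances. For $s<1/2$, no test attains this rate. In particular, it suffices that the regression have more than half a derivative in the exposure and that the propensity have more than $d/2$ derivatives in the $d$ covariates, although neither function can then be estimated uniformly consistently. For such crossed models, we find the exact minimax exponent at every level of smoothness. We also show that crossing smoothness between two covariates leaves the null untestable.
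\end{abstract}

\section{Introduction}

\subsection{Motivation and literature review}

An observational study of a continuous exposure often begins by asking whether the exposure has any effect on the mean outcome. \citet{W} gave a nonparametric test of this causal null. He expressed the hypothesis through a primitive $\Omega$ of the dose-response curve, and estimated $\Omega$ using estimators of the outcome regression $\mu(a,w)$ and the standardized propensity $g(a,w)$. His test is calibrated, and has power at the rate $n^{-1/2}$, if both estimators are consistent and the product of their errors is $o(n^{-1/2})$. The later tests of \citet{Doss} and \citet{Hudson} also rest on rates for the nuisance estimators. For related parameters, the product of the errors cannot be improved when such rates are all that is known \citep{BKW}.

An investigator may, however, know different things about the two functions. The mean response in each covariate stratum may plausibly be smooth in the dose, with little known about how the strata compare. The distribution of doses may change smoothly with the covariates, while favoring some doses over their neighbors in an irregular way. Then $\mu$ is smooth in $a$ only, and $g$ is smooth in $w$ only. We call this \emph{crossed} smoothness. It yields no rate of convergence for either nuisance, so it is natural to ask whether it is of any use for testing.

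The weakest available conditions for root-$n$ inference on parameters of this type come from higher-order influence functions \citep{R08,Liu}, which \citet{ZLZ} recently extended to general treatment models. The usual bound on the bias of these estimators is the product of two sieve approximation errors. This bound gives the sharp threshold for isotropic H\"older classes \citep{R09}, but under crossed smoothness neither of its factors tends to zero uniformly. The model closest to ours is that of \citet{BK}, who allow each nuisance separate exponents in the exposure and in the covariates. They give upper bounds for estimating the curve at a point, using a kernel to localize in the exposure. To our knowledge, the smoothness needed for a root-$n$ test of the causal null has not been determined in such a model.

\subsection{Contribution and organization of the article}

We give $\mu$ and $g$ separate H\"older exponents in $a$ and in $w$, allow exponents equal to zero, and assume no smoothness of the marginal densities. We (1) define an index $s$ of the four exponents; (2) construct, when $s>1/2$ and $g$ has a positive exponent, a test with (i) uniformly correct asymptotic size, (ii) uniform power at the rate $n^{-1/2}$, and (iii) the local power of Westling's test with known nuisances; (3) prove that this rate is unattainable when $s<1/2$; and (4) obtain the exact minimax exponent under crossed smoothness.

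Our procedure combines three existing tools. These are the balancing equations for stabilized weights of \citet{Ai}, who impose them on a single tensor product space; sparse grids, or hyperbolic crosses \citep{Smolyak,DTU}; and the higher-order split-sample jackknife \citep{SGO,DJ}. Sparse grids are ordinarily used to approximate a function with mixed derivatives. Here, they need not approximate either nuisance. The key new step is to show that the imbalance left by the weights inherits the directional smoothness of $g$, even when the weights are far from $1/g$.

Section~\ref{sec:method} defines the model and the test, and Section~\ref{sec:asy} gives the large-sample properties of the test. Section~\ref{sec:lower} contains the lower bounds, and Section~\ref{sec:disc} discusses what remains open. All proofs are in the Supplementary Material.

\section{Proposed methodology}\label{sec:method}

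\subsection{Notation and null hypothesis of interest}

We observe $n$ independent copies of $O=(Y,A,W)\sim P$, with exposure $A\in(0,1]$ and covariates $W\in(0,1]^d$. We write $F$ and $Q$ for the marginal distributions of $A$ and $W$, and $\lambda:=F\otimes Q$ for their product. The outcome regression is $\mu(a,w):=E_P[Y\mid A=a,W=w]$. The standardized propensity $g$ is the density of $(A,W)$ with respect to $\lambda$. With $I_t(a):=I(a\le t)$, we define
\[
\theta_P(a):=\int\mu(a,w)\,dQ(w),\quad \Gamma_P(t):=\int I_t\theta_P\,dF,\quad \Omega_P(t):=\Gamma_P(t)-F(t)\Gamma_P(1).
\]
Under the usual identification conditions, $\theta_P$ is the causal dose-response curve. The null hypothesis is that $\theta_P$ is almost everywhere constant, or equivalently that $\Omega_P=0$. Following \citet{W}, we measure departures from it by $\|\Omega_P\|_\infty$. We write $Pf:=\int f\,dP$, and $\PP_n$, $F_n$ and $Q_n$ for empirical distributions.

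For $b>0$, the H\"older norm $\|f\|_{H^b}$ is the largest among the supremum norms of the derivatives of $f$ of order at most $\lceil b\rceil-1$ and the H\"older constants, with exponent $b-\lceil b\rceil+1$, of those of order $\lceil b\rceil-1$. We set $\|f\|_{H^0}:=\|f\|_\infty$, so an exponent of zero imposes only boundedness. We fix $K\ge2$ and $\beta,\sigma\in[0,\infty)^2$, and introduce two conditions.
\begin{description}
\item[(B1)] $|Y|\le K$ and $\mathrm{Var}_P(Y\mid A,W)\ge1/K$. The function $g$ and the Lebesgue densities of $F$ and $Q$ take values in $[1/K,K]$.
\item[(B2)] For all $a$ and $w$, each of $\|\mu(\cdot,w)\|_{H^{\beta_1}}$, $\|\mu(a,\cdot)\|_{H^{\beta_2}}$, $\|g(\cdot,w)\|_{H^{\sigma_1}}$ and $\|g(a,\cdot)\|_{H^{\sigma_2}}$ is at most $K$.
\end{description}
We denote by $\cM$ the set of $P$ satisfying (B1)--(B2), by $\cM_0$ its subset where $\Omega_P=0$, and by $\cM(\delta)$ its subset where $\|\Omega_P\|_\infty\ge\delta$. The \emph{crossed model} is the case $\beta=(\beta_1,0)$ and $\sigma=(0,\sigma_2)$ with $\beta_1,\sigma_2>0$. No uniform rate condition on the nuisance estimators can hold there.

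\begin{prop}\label{prop:nuis}
In the crossed model, for every $n$, every estimator of $\mu$ and every estimator of $g$ has worst-case mean integrated squared error over $\cM_0$ at least $1/12$.
\end{prop}

\subsection{A joint index of smoothness}

Confounding bias arises from oscillations that $\mu$ and $g$ share. Suppose that we divide the exposure axis into $k^u$ intervals and the covariate space into $k^{1-u}$ cubes. A component of $\mu$ that oscillates in both arguments on the scale of these $k$ cells has size at most of order $k^{-\max\{\beta_1u,\beta_2(1-u)/d\}}$, and similarly for $g$. The largest product of the two sizes over all cell shapes is $k^{-s}$, where
\begin{equation}\label{eq:s}
s:=\min_{0\le u\le1}\Big[\max\Big\{\beta_1u,\frac{\beta_2(1-u)}{d}\Big\}+\max\Big\{\sigma_1u,\frac{\sigma_2(1-u)}{d}\Big\}\Big].
\end{equation}

Minimizing the two terms separately gives the familiar effective exponents $\bar\beta:=(1/\beta_1+d/\beta_2)^{-1}$ and $\bar\sigma:=(1/\sigma_1+d/\sigma_2)^{-1}$. The product of the minimax estimation errors is $o(n^{-1/2})$ when $\bar\beta\bar\sigma>1/4$. The product of the approximation errors of an $n$-dimensional sieve can be made $o(n^{-1/2})$ under the weaker condition $\bar\beta+\bar\sigma>1/2$.

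We always have $s\ge\bar\beta+\bar\sigma$. For positive exponents, equality holds only if $\beta$ and $\sigma$ are proportional. For example, $d=1$, $\beta=(1,1/4)$ and $\sigma=(1/4,1)$ give $\bar\beta+\bar\sigma=2/5$ but $s=1$. In the crossed model,
\[
\bar\beta+\bar\sigma=0,\qquad s=\min\{\beta_1,\sigma_2/d\}.
\]

\subsection{Estimating the primitive function}

These considerations suggest balancing on cells of many shapes at once. We fix integers $N\ge5$ and $r\ge0$. Let $q$ be the largest multiple of $d$ with $2^{qN}\le n$, and set $\eta:=2^{-q}\asymp n^{-1/N}$. For $i,j\ge1$, let $\cU_i$ be the piecewise polynomials in $a$ of degree at most $r$ on $\eta^{-i}$ equal intervals, and let $\cW_j$ be the piecewise polynomials in $w$ of degree at most $r$ on $\eta^{-j}$ equal cubes. Cells are closed on the right. Our sieve is
\[
\cS:=\sum_{i=1}^{N-2}\cU_i\otimes\cW_{N-1-i},
\]
whose dimension is of order $n^{1-1/N}$.

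For a subsample $J$, let $\PP_J$, $F_J$ and $Q_J$ be its empirical distributions, and let $\lambda_J:=F_J\otimes Q_J$. We define the weight $\omega_J\in\cS$ and an estimator of $\Gamma_P$ by
\begin{equation}\label{eq:bal}
\PP_J(\omega_Jf)=\lambda_Jf\ \text{ for all }f\in\cS,\qquad \Gamma_J(t):=\PP_J(\omega_JI_tY).
\end{equation}
Thus, the weights make the exposure and the covariates look independent on each of $N-2$ grids. We let $m_J$ be the least squares fit of $Y$ on $\cS$ in the subsample. We set $\omega_J=m_J=0$ if \eqref{eq:bal} has no unique solution, or if the solution has supremum norm above $n$.

Since $\cS$ is large, we must remove the bias due to fitting it. Let $V:=2N+2$. After discarding a bounded number of observations, we may assume that $V!$ divides $n$. For each $v\le V$, we split the sample into $v$ equal folds $J_{v,1},\dots,J_{v,v}$, and we set
\begin{equation}\label{eq:est}
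\Gamma_n:=\sum_{v=1}^V(-1)^{v-1}\binom Vv\frac1v\sum_{l=1}^v\Gamma_{J_{v,l}},\qquad \Omega_n(t):=\Gamma_n(t)-F_n(t)\Gamma_n(1).
\end{equation}

To calibrate the test, we associate with any quadruple $(\omega,m,F,Q)$ the functions
\begin{align*}
\varphi_t(y,a,w)&:=I_t(a)\Big\{\omega(a,w)[y-m(a,w)]+\int m(a,\cdot)\,dQ\Big\}+\int I_t\,m(\cdot,w)\,dF,\\
D_t&:=\varphi_t-F(t)\varphi_1-I_t\iint m\,dF\,dQ.
\end{align*}
We use three versions of these functions. The choice $(1/g,\mu,F,Q)$ gives $D^*_{t,P}$, which up to centering is the efficient influence function of $\Omega_P(t)$ \citep[Proposition~2]{W}. Replacing $1/g$ and $\mu$ by their $L_2(P)$ projections onto $\cS$ gives $D_{t,P}$, which depends on $n$. The choice $(\omega_J,m_J,F_J,Q_J)$, with $J$ the full sample, gives $D_{t,n}$. The level $\alpha$ test is as follows.
\begin{description}
\item[Step 1:] Solve \eqref{eq:bal} in each fold, and compute $\Omega_n$ from \eqref{eq:est}.
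\item[Step 2:] For independent standard normal $G_1,\dots,G_n$, set
\[Z_n(t):=n^{-1/2}\sum_{i=1}^nG_i[D_{t,n}(O_i)-\PP_nD_{t,n}],\]
and let $T_{n,\alpha}$ be the $1-\alpha$ quantile of $\|Z_n\|_\infty$ given the data.
\item[Step 3:] Reject if $n^{1/2}\|\Omega_n\|_\infty>T_{n,\alpha}$.
\end{description}

\section{Asymptotic properties of the proposed procedure}\label{sec:asy}

\subsection{Uniform asymptotic linearity}

We begin with the estimator, for which we need one more condition.
\begin{description}
\item[(B3)] At least one of $\sigma_1$ and $\sigma_2$ is positive, and all four exponents are at most $r+1$.
\end{description}
We write $s_N:=(1-4/N)\min\{s,1\}$.

\begin{thm}[Expansion of $\Omega_n$]\label{thm:lin}
If (B3) holds, then uniformly over $P\in\cM$,
\[
\sup_t\big|\Omega_n(t)-\Omega_P(t)-(\PP_n-P)D_{t,P}\big|=O_P(n^{-s_N})+o_P(n^{-1/2}),
\]
and $\sup_t|(\PP_n-P)D_{t,P}|=O_P(n^{-1/2})$.
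\end{thm}

If $s>1/2$, then $s_N>1/2$ for all large enough $N$. A single pair $(N,r)$ serves for all exponents satisfying (B3) and $s_N>1/2$. The analyst therefore need not know which function is smooth in which argument.

\subsection{Type I error rate and power}

The expansion gives uniform guarantees for the test.

\begin{thm}[Uniform validity and root-$n$ power]\label{thm:test}
If (B3) holds and $s_N>1/2$, then for $\alpha\in(0,1)$,
\[
\sup_{P\in\cM}\big|P\big(n^{1/2}\|\Omega_n-\Omega_P\|_\infty>T_{n,\alpha}\big)-\alpha\big|\longrightarrow0.
\]
In particular, the rejection probability tends to $\alpha$ uniformly over $\cM_0$. It tends to one uniformly over $\cM(\delta_n)$ whenever $n^{1/2}\delta_n\to\infty$.
\end{thm}

The first statement also provides a uniformly valid confidence band for $\Omega_P$. In the crossed model, the requirement $s>1/2$ reads $\beta_1>1/2$ and $\sigma_2>d/2$. The second inequality is the threshold for a binary exposure with an arbitrarily rough outcome regression \citep{R09,Liu}. Hence, if the response is Lipschitz in the dose, a continuous exposure requires no more smoothness in the covariates than a binary one.

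\subsection{Asymptotic behavior under local alternatives}

The weaker assumptions cost nothing in local power. Given $P_0\in\cM_0$ and a score $h$ with $P_0h=0$ and $P_0h^2<\infty$, we consider distributions $P_n$ with
\begin{equation}\label{eq:loc}
\int\big[n^{1/2}(dP_n^{1/2}-dP_0^{1/2})-\tfrac12h\,dP_0^{1/2}\big]^2\longrightarrow0.
\end{equation}
Let $Z_0$ be the centered Gaussian process with the covariance of $D^*_{t,P_0}$, and let $T_{0,\alpha}$ be the $1-\alpha$ quantile of $\|Z_0\|_\infty$.

\begin{thm}[Efficiency and local power]\label{thm:loc}
Under the conditions of Theorem~\ref{thm:test}, for every fixed $P\in\cM$,
\[\sup_t|\Omega_n(t)-\Omega_P(t)-(\PP_n-P)D^*_{t,P}|=o_P(n^{-1/2}).\]
This holds uniformly over $\cM$ if all four exponents are positive. Under \eqref{eq:loc}, the rejection probability tends to $\Pr\{\sup_t|Z_0(t)+P_0(hD^*_{t,P_0})|>T_{0,\alpha}\}$.
\end{thm}

This is the limit in Theorem~6 of \citet{W} for the supremum norm, and so it is the local power his test would have if $\mu$ and $g$ were known.

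\section{Limits of testing the causal null}\label{sec:lower}

\subsection{Sharpness of the threshold}

We call a sequence $\delta_n$ \emph{undetectable} if every sequence of tests $\psi_n$ satisfies
\[
\inf_{P\in\cM(\delta_n)}E_P\psi_n\le\sup_{P\in\cM_0}E_P\psi_n+o(1).
\]

\begin{thm}[Lower bound]\label{thm:low}
If $s<1/2$, then every positive sequence $\delta_n=o(n^{-2s/(1+2s)})$ is undetectable. This remains true if $F$ and $Q$ are known to be uniform and $\theta_P$ is known to be linear.
\end{thm}

Since $2s/(1+2s)<1/2$, the threshold in Theorem~\ref{thm:test} cannot be lowered. The proof adapts the mixtures of \citet{R09}. We use cells of the shape that attains \eqref{eq:s}, staggered so that the dose-response curves are exactly flat or exactly linear.

\subsection{The minimax exponent in the crossed model}

In the crossed model, $\Omega_n$ is optimal below the threshold as well.

\begin{thm}[Exact exponent]\label{thm:exact}
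In the crossed model, let $\rho^*:=\min\{1/2,\beta_1,\sigma_2/d\}$. If $\rho<\rho^*$, then for $N$ and $r$ large enough, the test that rejects when $\|\Omega_n\|_\infty>n^{-\rho}/2$ has error probabilities tending to zero uniformly over $\cM_0$ and $\cM(n^{-\rho})$. If $\rho>\rho^*$, then $n^{-\rho}$ is undetectable.
\end{thm}

The lower bound uses moment matching \citep{LNS}, which \citet{Zeng} applied to treatment effects. The additional difficulty here is that one prior must satisfy the null at every value of the exposure.

\subsection{Crossing smoothness between covariates}

One might expect it to suffice that each variable be smooth in at least one of the nuisances. This is false. Let $d=2$, and let $\mathcal N$ be the set of distributions satisfying (B1) for which $\mu$ depends only on $w_2$, while $g$ is affine in $a$ and free of $w_2$. Every member of $\mathcal N$ satisfies the null. Let $P_*$ be the law under which $(A,W)$ is uniform, $Y\in\{-1,1\}$ and $\mu(a,w)=(a-1/2)/4$.

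\begin{prop}\label{prop:cov}
For every $n$ and every test $\psi_n$, $E_{P_*}\psi_n\le\sup_{P\in\mathcal N}E_P\psi_n$.
\end{prop}

The reason is that a rough $Q$ can link oscillations in $w_1$ to oscillations in $w_2$. In contrast, all dependence between the exposure and the covariates is carried by $g$ itself, and the rough marginals enter only as a product.

\section{Discussion}\label{sec:disc}

We have shown that root-$n$ testing of the causal null depends on the oscillations that the two nuisances can share, and that it may be possible when neither nuisance can be estimated at any uniform rate. The argument relies on the fact that $\Omega_P$ is an integral against the product measure $F\otimes Q$.

Several questions remain. We have not settled whether the exact rate $n^{-1/2}$ is attainable at $s=1/2$, and our upper bounds exclude $\sigma=(0,0)$. Outside the crossed model, when $s<1/2$, we have only placed the minimax exponent between $s$ and $2s/(1+2s)$. Unlike \citet{W}, we have assumed bounded outcomes and marginal densities bounded above and below. Finally, our results are asymptotic. The jackknife coefficients grow exponentially in $N$, so a practical version of the test would probably need fewer grids and a correction of lower order.

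\clearpage
\begin{center}\Large\textsc{Supplementary Material}\end{center}

\section*{Proof of Theorems}

Constants $c,C>0$ may depend on $(K,d,\beta,\sigma,N,r)$, but not on $n$, $t$ or $P$. In asymptotic arguments, $n$ is large. Through the proof of Theorem~\ref{thm:loc}, we assume (B3) and $P\in\cM$. We write $\|\cdot\|$ for the $L_2(P)$ norm, which on functions of $x=(a,w)$ is equivalent to the $L_2(\lambda)$ norm. We set $k:=\eta^{-(N-1)}\le n^{1-1/N}$.

Let $S$ be the $L_2(P)$ projection onto $\cS$. Put $\omega:=S(1/g)$ and $m:=S\mu$, and let $\varphi_t$ correspond to $(\omega,m,F,Q)$. Then $P(\omega f)=\lambda f$ for $f\in\cS$. Equivalently, the imbalance $e:=1-g\omega$ is orthogonal to $\cS$ in $L_2(\lambda)$.

Let $\Pi_i$ be the $L_2(F)$ projection onto $\cU_i$, acting on $a$, and let $\Xi_j$ be the $L_2(Q)$ projection onto $\cW_j$, acting on $w$. Set $\Pi_0=\Xi_0=0$. A projection onto piecewise polynomials of fixed degree, under a density bounded above and below, has supremum operator norm at most $C$. This follows by rescaling each cell and using the equivalence of norms on polynomials. Since the spaces are nested, the $L_2(\lambda)$ projection onto $\cS$ is
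\begin{equation}\label{eq:proj}
\sum_{i=1}^{N-2}(\Pi_i-\Pi_{i-1})\Xi_{N-1-i}.
\end{equation}
Thus, each $f\in\cS$ is an orthogonal sum of $N-2$ functions, each piecewise polynomial on $k$ equal cells, and
\begin{equation}\label{eq:nik}
\|f\|_\infty^2\le Ck\|f\|^2.
\end{equation}
This inequality extends to $\cS+\mathbb RY$, because $Y$ is bounded and $\|f+bY\|^2\ge b^2/K$.

We first control the population weights and their bias.

\begin{lemma}[Regularity of the imbalance]\label{lem:reg}
We have $\|Sf\|_\infty\le C\|f\|_\infty$ for all bounded $f$. For $i,j\ge1$,
\[
\|(\Id-\Pi_i)e\|_\infty\le C\eta^{\sigma_1(i-1)},\qquad \|(\Id-\Xi_j)e\|_\infty\le C\eta^{\sigma_2(j-1)/d}.
\]
\end{lemma}

\begin{proof}[\bfseries Proof of Lemma~\ref{lem:reg}]
We prove the first and third bounds when $\sigma_2>0$. Exchanging $a$ and $w$ gives the first and second when $\sigma_1>0$. This suffices, since a bound with exponent zero follows from the first.

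For $l\ge l_0:=q/d$, let $\Lambda_l$ be the $L_2(Q)$ projection onto piecewise polynomials of degree at most $r$ on the dyadic cubes of side $2^{-l}$, so that $\Xi_j=\Lambda_{jl_0}$. For each cube $B$ of side $2^{-l_0}$, with center $w_B$, set $\bar g(a,w):=g(a,w_B)$ for $w\in B$. Then $\xi:=g/\bar g-1$ satisfies $\|\xi\|_\infty\le C\vartheta$, where $\vartheta:=2^{-l_0(\sigma_2\wedge1)}\to0$.

Let $\bar S$ be the projection onto $\cS$ under the measure $\bar g\,d\lambda$. The space $\cS$ is the direct sum of its restrictions to the slabs $(0,1]\times B$, and on each slab this measure is a product. Hence, on each slab, $\bar S$ is given by \eqref{eq:proj} with $g(\cdot,w_B)\,dF$ in place of $dF$. It follows that $\bar S$ has supremum operator norm at most $C$ and commutes with every $\Lambda_l$. The normal equations for $Sf$ say that $\bar S[(1+\xi)(Sf-f)]=0$, that is,
\begin{equation}\label{eq:fix}
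Sf=\bar S[(1+\xi)f]-\bar S[\xi\,Sf].
\end{equation}
Therefore, $\|Sf\|_\infty\le C\|f\|_\infty+C\vartheta\|Sf\|_\infty$, which proves the first bound.

Next, define $|f|_*:=\sup_{l\ge l_0}2^{(l-l_0)\sigma_2}\|(\Id-\Lambda_l)f\|_\infty$. We claim that
\begin{equation}\label{eq:mult}
|\xi f|_*\le C\vartheta(\|f\|_\infty+|f|_*).
\end{equation}
Suppose that $l_0\le l'\le l$ and $p=\Lambda_{l'}p$. Fix $a$ and a cube of side $2^{-l'}$ with center $w'$, and rescale that cube to the unit cube. Then $\xi(a,\cdot)-\xi(a,w')$ has $H^{\sigma_2}$ norm at most $C2^{-l'(\sigma_2\wedge1)}$, and the polynomial $p(a,\cdot)$ has $H^{\sigma_2}$ norm at most $C\|p\|_\infty$. The function $\xi(a,w')p$ is fixed by $\Lambda_l$. Taylor expansion of the remaining product on subcubes of side $2^{-(l-l')}$ gives
\[
\|(\Id-\Lambda_l)(\xi p)\|_\infty\le C2^{-l'(\sigma_2\wedge1)}2^{-(l-l')\sigma_2}\|p\|_\infty.
\]
Now write
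\[
f=\Lambda_{l_0}f+\sum_{l'=l_0+1}^l(\Lambda_{l'}-\Lambda_{l'-1})f+(\Id-\Lambda_l)f.
\]
The term with index $l'$ has supremum norm at most $C2^{-(l'-l_0)\sigma_2}|f|_*$. We apply the preceding bound to all terms but the last, and $\|\xi\|_\infty\le C\vartheta$ to the last. Since $\sum_{l'\ge l_0}2^{-l'(\sigma_2\wedge1)}\le C\vartheta$, this yields \eqref{eq:mult}.

Taking $f=1/g$ in \eqref{eq:fix} gives $\omega=\bar S(1/\bar g)-\bar S(\xi\omega)$. Since $|1/\bar g|_*=0$ and $\bar S$ commutes with $\Lambda_l$, we obtain $|\omega|_*\le C\vartheta(1+|\omega|_*)$. Also, $|\omega|_*<\infty$ because $\omega\in\cS$, and so $|\omega|_*\le C$. Multiplication by $\bar g$ commutes with $\Lambda_l$, whence $|e|_*=|\bar g(\omega+\xi\omega)|_*\le C$. Setting $l=jl_0$ completes the proof.
\end{proof}

\begin{lemma}[Bias]\label{lem:bias}
We have $\sup_t|P(\omega I_tY)-\Gamma_P(t)|\le Cn^{-s_N}$.
\end{lemma}

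\begin{proof}[\bfseries Proof of Lemma~\ref{lem:bias}]
The difference equals $-\lambda(eI_t\mu)$. Let $R_{ij}:=(\Id-\Pi_i)(\Id-\Xi_j)$, an orthogonal projection in $L_2(\lambda)$. The operator \eqref{eq:proj} annihilates $e$, and subtracting it from the identity gives
\[
e=\sum_{i=0}^{N-2}R_{i,N-2-i}e-\sum_{i=1}^{N-2}R_{i,N-1-i}e.
\]
It thus suffices to bound $\lambda[(R_{ij}e)I_t\mu]$ when $i+j\ge N-2$. Put $i':=\max\{i-1,0\}$ and $j':=\max\{j-1,0\}$. The two factors of $R_{ij}$ commute and are bounded in supremum norm. By Lemma~\ref{lem:reg} and Taylor expansion of $\mu$,
\[
\|R_{ij}e\|_\infty\le C\eta^{\max\{\sigma_1i',\sigma_2j'/d\}},\qquad \|R_{ij}\mu\|_\infty\le C\eta^{\max\{\beta_1i',\beta_2j'/d\}}.
\]
By \eqref{eq:s} with $u=i'/(i'+j')$, the product of these bounds is at most $C\eta^{s(i'+j')}\le C\eta^{s(N-4)}$.

If $i=0$, or if $t$ is a multiple of $\eta^i$, then $R_{ij}$ commutes with multiplication by $I_t$. In that case, $\lambda[(R_{ij}e)I_t\mu]=\lambda[(R_{ij}e)I_t(R_{ij}\mu)]$, and the product bound applies. Otherwise, we round $t$ down to a multiple $t'$ of $\eta^i$. The error in doing so is
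\[
\big|\lambda[(R_{ij}e)(I_t-I_{t'})(\Id-\Xi_j)\mu]\big|\le C\eta^{i+(\sigma_2+\beta_2)j'/d}\le C\eta^{(s\wedge1)(N-4)},
\]
since $s\le(\sigma_2+\beta_2)/d$. The result follows from $\eta\asymp n^{-1/N}$.
\end{proof}

We turn to the sampling error. Let $J$ be a subsample of size $\nu\in[n/V,n]$, and set $\epsilon:=n^{-1/(3N)}$. Let $m_{J,t}$ be the least squares fit of $I_tY$ on $\cS$ in $J$. Let $\hat\varphi_t$ correspond to $(\omega_J,m_J,F_J,Q_J)$, and define
\[
\tilde\varphi_t:=\omega_J(I_ty-m_{J,t})+\int m_{J,t}(a,\cdot)\,dQ_J+\int m_{J,t}(\cdot,w)\,dF_J.
\]

\begin{lemma}[Stability of the empirical fits]\label{lem:emp}
There is an event $\cE_J$, with $P(\cE_J^c)\le C_pn^{-p}$ for every $p$, on which the following hold for all $t$:
\begin{enumerate}
\item[(a)] \eqref{eq:bal} has a unique solution, and $\|\omega_J\|_\infty+\|m_{J,t}\|_\infty\le C$;
\item[(b)] $\|\omega_J-\omega\|+\|m_J-m\|+|\lambda_Jm_J-\lambda m|\le C\epsilon$;
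\item[(c)] $(\PP_J+P)[(\hat\varphi_t-\varphi_t)^2+(\tilde\varphi_t-\varphi_t)^2]\le C\epsilon^2$.
\end{enumerate}
\end{lemma}

\begin{proof}[\bfseries Proof of Lemma~\ref{lem:emp}]
Let $H(x,x')$ be the kernel of $S$. By \eqref{eq:nik} and Lemma~\ref{lem:reg}, $|H|\le Ck$ and $\sup_xP|H(x,\cdot)|\le C$. For a large enough constant $C$, let $\cE_J$ be the event that
\begin{equation}\label{eq:event}
|(\PP_J-P)(ff')|\le\epsilon\|f\|\|f'\|\ \text{ for all }f,f'\in\cS+\mathbb RY,\qquad \sup_x\PP_J|H(x,\cdot)|\le C.
\end{equation}
By \eqref{eq:nik} and the matrix Chernoff inequality \citep[Theorem~1.1]{Tropp}, the first condition fails with probability at most $Ck\exp(-cn\epsilon^2/k)$, and $n\epsilon^2/k\ge n^{1/(3N)}$. For the second, note that $\cS\subset\cT:=\cU_{N-2}\otimes\cW_{N-2}$, a space of piecewise polynomials on at most $n^2$ cells. For $x$ in a given cell, $|H(x,\cdot)|\le C\sum_l|H(x_l,\cdot)|$, where the $x_l$ are a bounded number of interpolation nodes in that cell. Bernstein's inequality at each node bounds the probability of failure by $Cn^2\exp(-cn/k)$.

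We now work on $\cE_J$. Both $\cU_{N-2}$ and $\cW_{N-2}$ are subspaces of $\cS$, and the Gram matrix of $\cT$ under a product measure is a Kronecker product. Hence, for $\lambda'\in\{\lambda_J,F_J\otimes Q,F\otimes Q_J\}$,
\begin{equation}\label{eq:kron}
|(\lambda'-\lambda)(ff')|\le C\epsilon\|f\|\|f'\|\quad\text{for all }f,f'\in\cT.
\end{equation}
Applying this to cell indicators, and comparing the supremum of a polynomial on a cell with its mean absolute value, shows that $\lambda_J|f|\le CP|f|$ for $f\in\cT$.

(a) Define an operator on $\cS$ and two elements of $\cS$ by
\[
Gf(x):=\PP_J[H(x,\cdot)f],\qquad b(x):=\lambda_JH(x,\cdot),\qquad z_t(x):=\PP_J[H(x,\cdot)I_tY].
\]
The functions $b$ and $z_t$ are bounded by $C$. The operator $\Delta:=\Id-G$ has $L_2(P)$ norm at most $\epsilon$ and supremum operator norm at most $C$. Therefore, $G$ is invertible and
\begin{equation}\label{eq:neu}
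G^{-1}=\sum_{i=0}^{2N-1}\Delta^i+\Delta^{2N}G^{-1}.
\end{equation}
By \eqref{eq:nik}, the last term has supremum operator norm at most $Ck^{1/2}\epsilon^{2N}=Ck^{1/2}n^{-2/3}\le C$. Since $\omega_J=G^{-1}b$ and $m_{J,t}=G^{-1}z_t$, (a) follows.

(b) For $f=\omega_J-\omega$, we have
\[(1-\epsilon)\|f\|^2\le\PP_Jf^2=(\lambda_J-\lambda)f-(\PP_J-P)(\omega f)\le C\epsilon\|f\|.\]
For $f=m_J-m$, we similarly have $\PP_Jf^2=(\PP_J-P)[(Y-m)f]\le C\epsilon\|f\|$. The last term in (b) is then bounded using \eqref{eq:kron}.

(c) Round $t$ down to a multiple $t'$ of $\eta$, and let $L:=(t',t'+\eta]$. Then $F(L)+F_J(L)\le C\eta\le C\epsilon^2$. Least squares on $\cS$ is carried out separately over each exposure interval of length $\eta$, so $m_{J,t}=I_{t'}m_J$ for $a\notin L$. Replacing $t$ by $t'$ therefore changes each of $\varphi_t$, $\hat\varphi_t$ and $\tilde\varphi_t$ by at most $C[I(a\in L)+\eta]$. Moreover, $\tilde\varphi_{t'}=\hat\varphi_{t'}$.

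The functions $m_J(a,\cdot)$ and $I_{t'}m_J(\cdot,w)$ are bounded elements of $\cS$. By \eqref{eq:event}, integrating them against $Q$ and $F$ instead of $Q_J$ and $F_J$ costs at most $C\epsilon$. Hence, with $f=m_J-m$,
\[
|\hat\varphi_{t'}-\varphi_{t'}|\le C\Big[\epsilon+|\omega_J-\omega|+|f|+\int|f(a,\cdot)|\,dQ+\int|f(\cdot,w)|\,dF\Big].
\]
Jensen's inequality, (b), \eqref{eq:event} and \eqref{eq:kron} now give (c).
\end{proof}

\begin{lemma}[Linearization]\label{lem:jack}
Uniformly over $\cM$,
\[\sup_t|\Gamma_n(t)-P(\omega I_tY)-(\PP_n-P)\varphi_t|=o_P(n^{-1/2}).\]
\end{lemma}

\begin{proof}[\bfseries Proof of Lemma~\ref{lem:jack}]
We first compute the mean of $\Gamma_n(t)$. On $\cE_J$, we have $\Gamma_J(t)=P(b\,G^{-1}z_t)$. By \eqref{eq:neu}, this differs from $U_J:=\sum_{i<2N}P(b\,\Delta^iz_t)$ by at most $Cn^{-2/3}$. Both quantities are always bounded by a fixed power of $n$, so $E\Gamma_J(t)=EU_J+O(n^{-2/3})$.

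Now, $b$ is quadratic in $\PP_J$, while $\Delta$ and $z_t$ are affine in $\PP_J$. Thus, $U_J$ is a V-statistic of order $2N+2=V$ whose kernel does not depend on $\nu$. Its mean is a polynomial in $1/\nu$ of degree less than $V$. The constant term is obtained by replacing $\PP_J$ with $P$, which gives $\Delta=0$, $b=\omega$ and the value $P(\omega I_tY)$. Every polynomial $p$ of degree less than $V$ satisfies $\sum_{v=1}^V(-1)^{v-1}\binom Vvp(v)=p(0)$. Taking $\nu=n/v$, we conclude that
\begin{equation}\label{eq:mean}
E\Gamma_n(t)=P(\omega I_tY)+O(n^{-2/3}).
\end{equation}

We next bound the fluctuations of $X_t:=\Gamma_J(t)-\PP_J\varphi_t$. Let $J'$ be obtained from $J$ by replacing $O_i$ with an independent copy $O_i'$, and let $X_t^{(i)}$ be the resulting value of $X_t$. On $\cE_J\cap\cE_{J'}$, the balancing equations and the normal equations give
\begin{equation}\label{eq:swap}
\Gamma_{J'}(t)-\Gamma_J(t)=(\lambda_{J'}-\lambda_J)m_{J,t}+(\PP_{J'}-\PP_J)[\omega_{J'}(I_tY-m_{J,t})].
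\end{equation}
On the same event, $f:=\omega_{J'}-\omega_J$ satisfies
\[
\|f\|_\infty^2\le Ck\,\PP_{J'}f^2=Ck\big[(\lambda_{J'}-\lambda_J)f-(\PP_{J'}-\PP_J)(\omega_Jf)\big]\le Ck\|f\|_\infty/n,
\]
so that $\|f\|_\infty\le Ck/n\le C\epsilon$. Also, $\lambda_{J'}-\lambda_J$ equals $(F_{J'}-F_J)\otimes Q_J+F_J\otimes(Q_{J'}-Q_J)$ up to a measure of total variation at most $Cn^{-2}$. Substituting these facts in \eqref{eq:swap} yields
\[
\nu(X_t^{(i)}-X_t)=(\tilde\varphi_t-\varphi_t)(O_i')-(\tilde\varphi_t-\varphi_t)(O_i)+O(\epsilon).
\]
The moment form of the Efron--Stein inequality \citep[Theorem~15.5]{BLM} implies that, for $p\ge2$,
\[
E|X_t-EX_t|^p\le C_pE\Big\{\sum_{i\in J}E\big[(X_t^{(i)}-X_t)^2\mid O_j,\,j\in J\big]\Big\}^{p/2}.
\]
By Lemma~\ref{lem:emp}(c), the events $\cE_J\cap\cE_{J'}$ contribute at most $C\epsilon^2/n$ to the sum. Their complements contribute negligibly to the right side, since $|X_t|\le Cn$ and their probabilities decay faster than any power of $n$. Hence, $E|X_t-EX_t|^p\le C_p(\epsilon n^{-1/2})^p$. Taking $p=6N$, the maximum of $|X_t-EX_t|$ over $t\in\{0,1/n,\dots,1\}$ is $O_P(n^{1/p}\epsilon n^{-1/2})=o_P(n^{-1/2})$.

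The combination in \eqref{eq:est} maps the averages $\PP_J\varphi_t$ to $\PP_n\varphi_t$. Together with \eqref{eq:mean}, this proves the lemma on the grid. Between neighboring grid points, each term changes by $O_P(n^{-1}\log n)$. This is because the weights are bounded on the events $\cE_J$, and the fullest grid interval contains $O_P(\log n)$ exposures.
\end{proof}

\begin{proof}[\bfseries Proof of Theorem~\ref{thm:lin}]
We have the identity
\[
(\Omega_n-\Omega_P)(t)=(\Gamma_n-\Gamma_P)(t)-F(t)(\Gamma_n-\Gamma_P)(1)-\Gamma_n(1)(F_n-F)(t).
\]
Since $P(\omega Y)=P(\omega m)=\lambda m$, Lemma~\ref{lem:jack} gives $\Gamma_n(1)=\lambda m+O_P(n^{-1/2})$. The expansion then follows from Lemmas~\ref{lem:bias} and~\ref{lem:jack}. By Lemma~\ref{lem:reg}, $\omega$ and $m$ are bounded, so for $t<t'$,
\begin{equation}\label{eq:inc}
|D_{t,P}|\le C,\qquad |D_{t',P}-D_{t,P}|\le C[I(t<A\le t')+t'-t].
\end{equation}
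The class $\{D_{t,P}\}$ is therefore covered by $C\delta^{-2}$ brackets of $L_2(P)$ size $\delta$, for $\delta\le1$. The second statement follows from the bracketing maximal inequality \citep[Theorem~2.14.2]{VW}.
\end{proof}

\begin{proof}[\bfseries Proof of Theorem~\ref{thm:test}]
Let $P$ vary arbitrarily in $\cM$ with $n$. It suffices to prove the claims along a further subsequence of any subsequence. By \eqref{eq:inc} and the Arzel\`a--Ascoli theorem, we may assume that the covariance function of $D_{t,P}$ converges uniformly to a limit $\Sigma$. By \eqref{eq:inc} and the bracketing central limit theorem for triangular arrays \citep[Theorem~2.11.9]{VW}, $n^{1/2}(\PP_n-P)D_{t,P}$ converges weakly to a continuous centered Gaussian process $Z$ with covariance $\Sigma$. By Theorem~\ref{thm:lin}, so does $n^{1/2}(\Omega_n-\Omega_P)$.

When $t$ is the median of $F$, the coefficient of $Y$ in $D_{t,P}$ is $\pm\omega/2$. Since $P\omega=1$, the variance at that point is at least $1/(4K)$, and so $Z$ is nonzero. The supremum norm of a nonzero continuous centered Gaussian process has a continuous distribution function that is strictly increasing on $[0,\infty)$ \citep{GMR}.

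By Lemma~\ref{lem:emp}, $\sup_t\PP_n(D_{t,n}-D_{t,P})^2\to0$ in probability. With Chebyshev's inequality, this shows that the conditional covariance of $Z_n$ converges pointwise in probability to $\Sigma$. On $\cE_J$ for the full sample, the conditional variance of $Z_n(t')-Z_n(t)$ is at most $C|F_n(t')-F_n(t)|$. Dudley's inequality \citep[Corollary~2.2.8]{VW} then bounds the conditional mean of $\sup_{|t-t'|\le\delta}|Z_n(t')-Z_n(t)|$ by $C(\delta+\|F_n-F\|_\infty)^{1/3}$. Hence, $Z_n$ converges weakly to $Z$ given the data, in probability, and $T_{n,\alpha}$ converges in probability to the $1-\alpha$ quantile of $\|Z\|_\infty$. This proves the first claim. The claim about power follows because $T_{n,\alpha}=O_P(1)$ and $n^{1/2}\|\Omega_n\|_\infty\ge n^{1/2}\delta_n-O_P(1)$ on $\cM(\delta_n)$.
\end{proof}

\begin{proof}[\bfseries Proof of Theorem~\ref{thm:loc}]
The space $\cS$ contains the step functions on a grid whose mesh tends to zero. Therefore, $\|m-\mu\|+\|\omega-1/g\|\to0$ for each fixed $P$, and uniformly if all exponents are positive. The functions $D_{t,P}-D^*_{t,P}$ satisfy bounds of the form \eqref{eq:inc}, and their variances tend to zero uniformly in $t$. The central limit theorem used above, now with $\Sigma=0$, shows that their empirical process is $o_P(1)$. Theorem~\ref{thm:lin} gives the expansion.

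Under \eqref{eq:loc}, the laws of the sample are contiguous to those under $P_0$. Thus, the expansion at $P_0$ and the convergence of $T_{n,\alpha}$ to $T_{0,\alpha}$ continue to hold. By Theorem~3.10.12 of \citet{VW}, $n^{1/2}\Omega_n$ converges weakly to $Z_0(t)+P_0(hD^*_{t,P_0})$. By Le Cam's third lemma, the law of this process is absolutely continuous with respect to that of $Z_0$. Its norm therefore has no atom at $T_{0,\alpha}$, and the result follows.
\end{proof}

In the remaining proofs, $Y\in\{-1,1\}$ and $\ell(u):=u-1/2$. Densities are taken with respect to the uniform law of $(Y,A,W)$, so that the density is $g(1+y\mu)$ when the marginals are uniform. The letter $k$ now denotes the number of cells in a construction. To prove that $\delta_n$ is undetectable, it suffices to find a prior on $\cM_0$ and a prior giving mass $1-o(1)$ to $\cM(\delta_n)$ whose mixture laws for the sample are $o(1)$ apart in total variation.

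\begin{proof}[\bfseries Proof of Theorem~\ref{thm:low}]
Let $L$ be an integer exceeding all four exponents, and set $\chi(u):=\sin^{2L+1}(2\pi u)$ and $M:=4L+3$. The function $\chi$ integrates to zero over a period, and it vanishes with its first $2L$ derivatives at the integers. Since $\chi^2$ is a trigonometric polynomial of degree less than $M$, the sum $\sum_{j=1}^M\chi^2(u+j/M)$ is constant.

Let $u$ attain \eqref{eq:s}. Choose integers $k_1\asymp n^{2u/(1+2s)}$ and $k_2\asymp n^{2(1-u)/[d(1+2s)]}$ such that $M$ divides $k_2$ and $k:=k_1k_2^d\ge n$. Divide the covariate space into $k_2^d$ cubes, and assign each shift $\varsigma\in\{1/M,\dots,1\}$ to equally many cubes. Over a cube with shift $\varsigma$, set
\[B(a,w):=\chi(k_1a+\varsigma)\prod_{l=1}^d\chi(k_2w_l),\]
and cut the exposure axis, viewed as a circle, at the points where $k_1a+\varsigma$ is an integer. This gives $k$ cells of equal volume. On each cell, let $\zeta:=\tau B$, where the signs $\tau$ are independent and fair. Then
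\[
\int\zeta\,da=\int\zeta\,dw=0,\qquad \int B^2\,dw=\kappa:=\Big(\int_0^1\chi^2\Big)^{d+1}.
\]
For $0\le b\le L$, both $\zeta$ and $B^2$ have $H^b$ norm at most $Ck_1^b$ in $a$ and at most $Ck_2^b$ in $w$.

Set $\epsilon_g:=c_n\min\{k_1^{-\sigma_1},k_2^{-\sigma_2}\}$ and $\epsilon_\mu:=c_n\min\{k_1^{-\beta_1},k_2^{-\beta_2}\}$, with $c_n>0$ chosen so that $\kappa\epsilon_g\epsilon_\mu=8\delta_n$. Since $\epsilon_g\epsilon_\mu\asymp c_n^2k^{-s}$, we have $c_n\to0$. With uniform marginals and $\ell=\ell(a)$, define
\[
\begin{array}{lll}
\text{null:}&g=1+\epsilon_g\zeta,&\mu=\epsilon_\mu\ell\zeta;\\
\text{alternative if }\epsilon_g\ge\epsilon_\mu:&g=1+\epsilon_g\zeta,&\mu=\epsilon_g\epsilon_\mu\ell B^2;\\
\text{alternative if }\epsilon_g<\epsilon_\mu:&g=1,&\mu=\epsilon_\mu\ell\zeta+\epsilon_g\epsilon_\mu\ell B^2.
\end{array}
\]
These laws belong to $\cM$ for large $n$. Under the null, $\theta_P=0$. Under the alternative, $\theta_P=8\delta_n\ell$, and so $\|\Omega_P\|_\infty=\delta_n$.

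On each cell, the null and alternative densities have the forms $p+\tau f_0$ and $p+\tau f_1$, with the same $p=1+y\epsilon_g\epsilon_\mu\ell B^2$. Moreover, $|f_0|+|f_1|\le C\max\{\epsilon_g,\epsilon_\mu\}$ and $|f_0-f_1|\le C\min\{\epsilon_g,\epsilon_\mu\}$. Every cell has probability $1/k$ under every law, so we condition on the cell labels of the observations. The cells are then independent under both mixtures.

In a cell with $j$ observations, averaging over $\tau$ retains only the products with an even number of factors $f_0$ or $f_1$. The two mixture densities thus agree if $j\le1$, and differ by at most $C^j\delta_n$ otherwise. They are also at least $2^{-j}$. By subadditivity, the squared Hellinger distance between the mixtures is at most
\[
k\sum_{j\ge2}\binom njk^{-j}C^j\delta_n^2\le Cn^2\delta_n^2/k\longrightarrow0.\qedhere
\]
\end{proof}

\begin{proof}[\bfseries Proof of Theorem~\ref{thm:exact}]
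If $\rho<\rho^*$, choose $r$ to satisfy (B3) and $N$ so that $s_N>\rho$. Theorem~\ref{thm:lin} gives $\|\Omega_n-\Omega_P\|_\infty=o_P(n^{-\rho})$ uniformly, which proves the first claim.

If $\rho>1/2$, take $(A,W)$ uniform, and compare $\mu=0$ with $\mu=8n^{-\rho}\ell(a)$. The squared Hellinger distance between the laws of the sample is $O(n^{1-2\rho})$, so $n^{-\rho}$ is undetectable.

It remains to treat $\rho>b$, where $b=\beta_1$ or $b=\sigma_2/d$. Choose $\iota>0$ with $(1+\iota)b<\rho$, an integer $M>1/\iota$, and $k\asymp n^{1+\iota}$. Constants may now depend on $M$. In both cases, we use $k$ cells, each of probability $1/k$ under every law. The probability that some cell holds more than $M$ observations is at most $k(n/k)^{M+1}\to0$. We therefore match the two mixtures on cells with at most $M$ observations, while keeping a separation of order $k^{-b}\gg n^{-\rho}$.

\emph{Case $b=\beta_1$.} Let the marginals be uniform, let $k$ be even, and divide the exposure axis into $k$ intervals. Each interval has a parameter $(x,z)\in[-1,1]\times[0,2]$. Set $g:=1+x\ell(w_1)$ on its left half and $g:=1-x\ell(w_1)$ on its right half. Set $\mu:=ck^{-b}B(a)(1/g-z)$, where $B\ge0$ is a fixed nonzero smooth bump, rescaled to be supported inside the left half. For small $c$, these laws belong to $\cM$, and on the interval,
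\[
\theta_P(a)=ck^{-b}B(a)[\phi(x)-z],\qquad \phi(x):=\int_0^1\frac{du}{1+x\ell(u)}=\frac1x\log\frac{2+x}{2-x}.
\]
Here $\phi(0)=1$ and $1\le\phi\le2$. The likelihood of at most $M$ observations in the interval is a polynomial in $(x,z)$ of degree at most $2M$.

Let $\pi$ be the law of $(x,\phi(x))$ for $x$ uniform on $[-1,1]$. Since $\phi$ is analytic and not algebraic, no nonzero polynomial vanishes $\pi$-almost everywhere. Hence, $L_2(\pi)$ induces an inner product on the polynomials of degree at most $2M$. There is thus a polynomial $f$ with $\int pf\,d\pi=p(0,0)$ for every such polynomial $p$. For small $c'>0$, the measure $\pi':=(1-c'f)\pi+c'\delta_{(0,0)}$ is a probability with the same moments as $\pi$ up to degree $2M$.

Under the first prior, draw all parameters independently from $\pi$, so that $\theta_P=0$. Under the second, use $\pi'$ instead for the intervals in $(0,1/2]$. The mixtures agree whenever no interval holds more than $M$ observations. Under the second prior, the fraction of the intervals in $(0,1/2]$ with parameter $(0,0)$ tends to $c'$, and $\theta_P$ vanishes on all other intervals. Hence, $\Omega_P(1/2)=\frac12\int_0^{1/2}\theta_P\ge c''k^{-b}$ with probability tending to one.

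\emph{Case $b=\sigma_2/d$.} Let $F$ be uniform, and divide the covariate space into $k$ cubes, each cut into two halves. Each cube has a parameter $(x,\tau,\tau')$, where $\tau,\tau'\in\{-1,1\}$ and $x$ is one of the points $x_j:=j/(2M)$, $0\le j\le M$. The density of $Q$ is $1+x$ on the first half and $1-x$ on the second. Let $B$ be a fixed nonzero smooth function with $|B|\le1$, rescaled to be supported inside the first half, and odd under a reflection of that half. With $\epsilon_g:=ck^{-b}$, set
\[
g:=1+\tau\epsilon_g\ell(a)B(w),\qquad \mu:=c\tau'B(w)/g.
\]
Then $\int g\,dF=\int g\,dQ=1$, and for small $c$ the law belongs to $\cM$. By the oddness of $B$,
\[
\theta_P(a)=-c\epsilon_g\ell(a)\Big[k\int_{\text{one cube}}\frac{B^2\,dw}{1-\epsilon_g^2\ell(a)^2B^2}\Big]\Upsilon,\qquad \Upsilon:=\frac1k\sum_{\text{cubes}}(1+x)\tau\tau'.
\]
The bracket is bounded below and is symmetric about $a=1/2$. Therefore, the null holds if $\Upsilon=0$, and in general $|\Omega_P(1/2)|\ge c'k^{-b}|\Upsilon|$.

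Define two laws $\pi$ and $\pi'$ for the parameter. Under both, $x$ is uniform on its grid, and $(\tau,\tau')$ has probability $(1+\tau\tau'\varrho_j)/4$ given $x=x_j$. We take $\varrho_j=0$ under $\pi$, and $\varrho_j=(-1)^j2^{-M}\binom Mj(1+x_j)^{-2}$ under $\pi'$. The mean of $(1+x)\tau\tau'$ is zero under $\pi$. Under $\pi'$, it is a nonzero multiple of an $M$th finite difference of $1/(1+x)$, and so it is nonzero.

The density of an observation is $(1+x)(1+\tau\epsilon_g\ell B+c\tau'yB)$ on the first half and $1-x$ on the second. Expand the likelihood of at most $M$ observations in a cube in terms of $1,\tau,\tau'$ and $\tau\tau'$. The term in $\tau\tau'$ requires two observations in the first half. Its coefficient is thus $(1+x)^2$ times a polynomial in $x$ of degree less than $M$. An $M$th difference annihilates that polynomial, so the likelihood has the same mean under $\pi$ and $\pi'$.

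Finally, we make the null hold exactly. Both laws have rational probabilities, so we can choose $k$ to be a multiple of their common denominator. For each prior, we assign the parameters to the cubes with exactly the frequencies $\pi$ or $\pi'$, in uniformly random order. Then $\Upsilon=0$ under the first prior, and $\Upsilon$ is a nonzero constant under the second. Given the cube labels of the observations, the parameters of the occupied cubes are at most $n$ draws without replacement from $k$ items of $4(M+1)$ types. By Theorem~4 of \citet{DF}, their law is within $8(M+1)n/k\to0$ of that of independent draws in total variation. For independent draws, the mixtures agree whenever no cube holds more than $M$ observations. This completes the proof.
\end{proof}

For the last two proofs, divide $(0,1]$ into $k$ equal intervals. Let $\tau(\cdot)$ equal an independent fair sign on the left half of each interval, and the opposite sign on the right half. Let $\tau'(\cdot)$ be an independent copy of $\tau(\cdot)$.

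\begin{proof}[\bfseries Proof of Proposition~\ref{prop:nuis}]
Take uniform marginals. For $\mu$, use the prior given by $g=1$ and $\mu=\tau(w_1)/2$. For $g$, use the prior given by $\mu=0$ and $g=1+\tau(a)\ell(w_1)$. Both are supported on $\cM_0$. Given the data, the signs of the at least $k-n$ unoccupied intervals are still fair. The Bayes risks are therefore at least $(1-n/k)/4$ and $(1-n/k)/12$, respectively. Now let $k\to\infty$.
\end{proof}

\begin{proof}[\bfseries Proof of Proposition~\ref{prop:cov}]
We hide the confounding at a fine scale, in the manner of \citet{RR} and \citet{SP}. Let $F$ be uniform, let $Q$ have density $1+\tau(w_1)\tau'(w_2)/2$, and set $g=1+\ell(a)\tau(w_1)$ and $\mu=\tau'(w_2)/2$. This law belongs to $\mathcal N$. Its density
\[(1+\tau\tau'/2)(1+\ell\tau)(1+y\tau'/2)\]
averages over the signs to $1+y\ell/4$, the density of $P_*$. The mixture density of the sample therefore equals that under $P_*$ whenever no two observations share an interval of $w_1$ or of $w_2$. This event has $P_*$-probability at least $1-n^2/k$. Letting $k\to\infty$ proves the claim.
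\end{proof}

\end{document}
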